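# Cancelling the Errors of a Noisy Covariate: The Exact Price in Precision and Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit that controls for a covariate through a proxy can report a gap for a perfectly fair model. Prost et al. bounded this error and observed that it shrinks when the proxy's mistakes in different groups happen to cancel. We ask whether the cancellation can be *forced*, by randomly relabeling the proxy's output before any model is examined.

Suppose that the proxy has precision at least $1-p_\ell$ in group $\ell$ and that its confusion matrices are known. We show that exact cancellation is always possible if $\sum_\ell p_\ell<1$, however many values the covariate takes, and can be impossible if $\sum_\ell p_\ell>1$. One explicit relabeling attains the best worst-case precision, recall and sensitivity to true gaps, and we compute all three. For two groups, under a conditional independence assumption, it replaces the known additive error $2p$ by a multiplicative factor $(1-2p)^2$ on the largest gap. We also characterize, by a coloring condition, the noise mechanisms that can be cancelled for all populations.

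## 1 Introduction

Group fairness is often measured within the levels of a covariate. Consider a model that flags online comments as toxic ($y=1$), and an auditor who compares two demographic groups $i$ and $j$ within each topic $v$. The quantity of interest is the conditional statistical parity gap

$$G(t)=\Pr[y=1\mid v=t,\ell=i]-\Pr[y=1\mid v=t,\ell=j].$$

The true topic is rarely recorded, so the auditor substitutes the output $\hat v$ of a topic classifier and obtains $\hat G(t)$.

Prost et al. [10] study the error of this substitution. Their Case 2 assumes

$$y\perp\hat v\mid v,\ell, \tag{1}$$

and gives $|G-\hat G|\le 2p$ for a proxy of precision $1-p$. Their Case B2 shows that the error is smaller when the proxy errs in a similar way in both groups. There, cancellation is an assumption about the data. We ask whether the auditor can bring it about, and at what cost.

For a single stratum of a binary covariate, it suffices to equalize precision. With several topics it does not, because the false positives may come from different topics in different groups. We must equalize the whole mixture of true topics in each stratum, without seeing the true topic of any audited comment. We call a randomized relabeling of $\hat v$ *matched* if it does so. It may use the group, and it may set some comments aside.

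In Section 5 we construct such a relabeling for $m$ groups. Write $P=\sum_\ell p_\ell$.

- **Precision errors add.** The new proxy has precision at least $1-P$. If $P>1$, even one matched stratum may be unattainable.
- **Recall errors add**, after an explicit adjustment for differences between the groups' topic distributions.
- **The error becomes multiplicative.** If (1) holds, $P<1$ and all $p_\ell<1/2$, then the gaps $\tilde G$ measured with the new proxy satisfy, for every model,

$$\frac{1-\sum_\ell p_\ell}{1+\sum_\ell\frac{p_\ell}{1-2p_\ell}}\;\max_t|G(t)|\;\le\;\max_t|\tilde G(t)|\;\le\;\max_t|G(t)|.$$

None of these three guarantees can be improved.

In Section 6 we drop all assumptions on accuracy and determine which noise mechanisms can be cancelled for every choice of populations. Gaussian noise of any variance is one of them, and Laplace noise never is. In Section 7 we allow (1) to fail and the confusion matrices to be estimated. Before that, Sections 2–4 cover earlier work, notation and two small examples.

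**Note:** Under (1), with known invertible confusion matrices, the numbers $G(t)$ can already be recovered by matrix inversion [8]. Inversion uses negative weights, so it does not produce a labeled dataset. Our question is what an ordinary proxy can achieve. A matched proxy can be fixed once and then used for any model, with any stratified metric or exact permutation test.

## 2 Related Work

**Auditing with proxies.** The residual confounding left by a misclassified covariate is classical [5]. Prost et al. [10] bound it for fairness metrics in terms of precision, recall and outcome correlations. Proxies for the sensitive attribute are studied in [6, 11].

**Matching on a latent covariate.** The closest work is that of Lockwood and McCaffrey [9]. They give necessary and sufficient conditions for a function of error-prone covariates to be valid for matching, and show that in common error models no single function serves all units. They also show that group-specific functions, or deliberately added error, succeed in some circumstances. The idea of adding error to obtain a match is theirs. We give a general construction, with a sharp threshold for its success and optimal costs. To our knowledge these are new, as is the coloring criterion.

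**Post-processing for sufficiency.** A matched relabeling is a predictor of $v$ that satisfies sufficiency on the items it keeps. For binary targets, Canetti et al. [3] obtain sufficiency using deferrals, while Baumann et al. [1] and Benger and Ligett [2] find optimal rules without them. Benger and Ligett note that the feasible regions of several groups may fail to intersect. Our results give the worst-case threshold for such failures with multi-valued targets and deferrals.

## 3 Notation and Preliminaries

Let $v,\hat v\in[k]$ and $\ell\in[m]$, with $m\ge2$. An *instance* consists of the matrices

$$J_\ell(s,u)=\Pr[v=s,\hat v=u\mid\ell].$$

We write $\pi_\ell$ and $\hat\pi_\ell$ for the laws of $v$ and $\hat v$ in group $\ell$, and assume $d_\ell(s):=J_\ell(s,s)>0$. We put

$$B_\ell(s,u)=\Pr[v=s\mid\hat v=u,\ell],\qquad \mu_\ell(s)=\Pr[y=1\mid v=s,\ell].$$

Thus $G=\mu_i-\mu_j$, where $i,j$ is any pair of distinct groups. A model is *fair* if all the $\mu_\ell$ coincide. Vector inequalities are entrywise, and $e_s$ is a standard basis vector.

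**Classifier performance.** The numbers $p_\ell,r_\ell\in[0,1)$ satisfy, for every topic $t$,

$$\Pr[v=t\mid\hat v=t,\ell]\ge1-p_\ell,\qquad \Pr[\hat v=t\mid v=t,\ell]\ge1-r_\ell.$$

We compare two populations by their largest odds ratio $\Lambda_{j\ell}$, and define

$$\Lambda_{j\ell}=\max_{s,t}\frac{\pi_j(s)\pi_\ell(t)}{\pi_j(t)\pi_\ell(s)},\qquad P=\sum_jp_j,\qquad R_\ell=\sum_j\frac{\Lambda_{j\ell}\,r_j}{1-r_j+\Lambda_{j\ell}\,r_j}.$$

The term $j=\ell$ of $R_\ell$ equals $r_\ell$.

**Relabelings.** A *relabeling* $\tilde v$ is computed from $(\hat v,\ell)$ and independent randomness. It outputs either "set aside" or a label from a finite nonempty set. Each label must have positive probability in each group. When the label set is $[k]$, precision and recall are defined as above, so items set aside count against recall. We define $\tilde G$ by replacing $v$ with $\tilde v$ in $G$.

**Definition 3.1 (Matched relabeling).** The *mixture* of label $t$ in group $\ell$ is the law of $v$ given $\tilde v=t$ and $\ell$. A relabeling is *matched* if each label has the same mixture in all groups. We then write $C(s,t)=\Pr[v=s\mid\tilde v=t,\ell]$.

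## 4 Simple cases

The *spurious gap* of a label $t$ is the largest $|\tilde G(t)|$ over pairs of groups and over fair models satisfying (1). The following elementary facts are proved in the Appendix.

**Lemma 4.1.**

(a) *The possible mixtures in group $\ell$ are the vectors $B_\ell w$ with $w$ a probability vector. Any choice of these, for each group and each of finitely many labels, is realized by some relabeling.*

(b) *A label with mixtures $q_1,\dots,q_m$ has spurious gap $\max_{i,j}\mathrm{TV}(q_i,q_j)$. Under (1), a matched relabeling gives $\tilde G=C^\top G$.*

So the matched relabelings are exactly those that never show a gap for a fair model satisfying (1).

### 4.1 Errors that can be imported

Suppose that comments labeled "news" are 90% news and 10% politics in group 1, but 90% news and 10% sports in group 2. The other two labels are always correct. A model that flags exactly the political comments is fair. Yet it shows a gap of $0.1$ on news, although that label has the same precision and recall in both groups.

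To remove the gap, relabel some sports comments as news in group 1, and some political comments as news in group 2. Both mixtures can be brought to $9:1:1$. Each group has imported the other's errors.

### 4.2 Errors that cannot be avoided

Take topics $t,z_1,\dots,z_m$ and any positive $\hat\pi_\ell$. Set

$$B_\ell e_u=(1-p_\ell)e_u+p_\ell e_{z_\ell}\quad\text{for every }u. \tag{2}$$

By Lemma 4.1, every mixture in group $\ell$ gives mass at least $p_\ell$ to $z_\ell$. A mixture common to all groups therefore gives mass at most $1-P$ to $t$, and none exists if $P>1$. High recall does not help, since all recalls tend to $1$ as the $\hat\pi_\ell(z_\ell)$ tend to $1$.

### 4.3 Key take-aways

In the worst case, each group must import the errors of all the others. In general the imported comments are themselves selected by the proxy. They bring new errors, which must be imported in turn. We show next that this infinite process costs no more precision than (2) already forces.

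## 5 Guarantees based on classifier performance

**Main equations.** Let $N_\ell(s,u)=J_\ell(s,u)/d_\ell(u)$ for $s\ne u$, with zero diagonal. This is the number of false positives from topic $s$ per true positive of label $u$. Thus $J_\ell=(I+N_\ell)\operatorname{diag}(d_\ell)$. Writing $\omega(x)=x/(1-x)$, we have

$$\mathbf 1^\top N_j\le\omega(p_j)\mathbf 1^\top,\qquad N_j\pi_\ell\le\Lambda_{j\ell}\,\omega(r_j)\,\pi_\ell. \tag{3}$$

The first inequality restates the precision bound. For the second, $N_jd_j=\pi_j-d_j\le r_j\pi_j$ and $\pi_j\le d_j/(1-r_j)$ give $N_j\pi_j\le\omega(r_j)\pi_j$. Now use $a\pi_j\le\pi_\ell\le b\pi_j$, which holds for some $a,b>0$ with $b/a=\Lambda_{j\ell}$. Observe that $\Lambda_{j\ell}\,\omega(r_j)$ is $\omega$ applied to the $j$th term of $R_\ell$.

Call a word $j_1\cdots j_n$ over $[m]$ *reduced* if adjacent letters differ. The empty word is reduced. Define

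$$S=\sum_{j_1\cdots j_n\text{ reduced}}N_{j_1}\cdots N_{j_n},$$

where the empty word contributes $I$. Let $S_\ell$ be the same sum over the words that do not begin with $\ell$. Splitting on whether the first letter is $\ell$ gives

$$S=(I+N_\ell)S_\ell\qquad\text{for every }\ell. \tag{4}$$

This identity is the source of the cancellation. If group $\ell$ selects comments according to $S_\ell$, its own errors complete the selection to the common matrix $S$.

To control the series we use the classical count of reduced words, also called Smirnov words [4].

**Lemma 5.1.** *Let $x_j\in[0,1)$ and $X=\sum_jx_j$. Give a word the weight $\omega(x_{j_1})\cdots\omega(x_{j_n})$. The total weight $Z$ of the reduced words is $1/(1-X)$ if $X<1$, and is infinite otherwise. When $X<1$, those not beginning with $\ell$ have total weight $(1-x_\ell)/(1-X)$.*

*Proof.* Let $Z^{(n)}$ be the weight of the reduced words of length at most $n$, and $A^{(n)}_\ell$ the part beginning with $\ell$. Deleting the first letter gives $A^{(n)}_\ell\le\omega(x_\ell)(Z^{(n)}-A^{(n)}_\ell)$, that is, $A^{(n)}_\ell\le x_\ell Z^{(n)}$. Hence $Z^{(n)}\le1+XZ^{(n)}$, and $Z$ is finite if $X<1$.

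Whenever $Z$ is finite, the same relations hold with equality for the full sums. Then $A_\ell=x_\ell Z$ and $Z=1+XZ$, which also forces $X<1$. ∎

### 5.1 The relabeling

When $S$ is finite, define

$$\Pr[\tilde v=t\mid\hat v=u,\ell]=\theta_\ell\,\frac{S_\ell(u,t)\,\pi_\ell(t)}{d_\ell(u)},\qquad \theta_\ell=\min_u\frac{d_\ell(u)}{(S_\ell\pi_\ell)(u)}. \tag{5}$$

These probabilities sum to at most $1$ over $t$. The remaining items are set aside.

**Theorem 5.2.** *Suppose that $P<1$, or that $R_\ell<1$ for some $\ell$. Then $S$ is finite and (5) is matched. For every topic and every group $\ell$, its precision is at least $1-P$ and its recall is at least $1-R_\ell$.*

The bounds do not involve the number of topics, and the rule does not involve the audited model.

*Proof.* Apply (3) to each factor of each word and sum using Lemma 5.1. If $P<1$, the column sums $\sigma_t$ of $S$ satisfy

$$\sigma_t\le\frac1{1-P}. \tag{6}$$

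If $R_\ell<1$, then

$$S\pi_\ell\le\frac{\pi_\ell}{1-R_\ell},\qquad S_\ell\pi_\ell\le\frac{1-r_\ell}{1-R_\ell}\,\pi_\ell\le\frac{d_\ell}{1-R_\ell}. \tag{7}$$

Since $\pi_\ell>0$, either hypothesis makes $S$ finite. By (4) and (5),

$$\Pr[v=s,\tilde v=t\mid\ell]=\theta_\ell\sum_u(I+N_\ell)(s,u)\,S_\ell(u,t)\,\pi_\ell(t)=\theta_\ell\,\pi_\ell(t)\,S(s,t).$$

The mixture of label $t$ is therefore $C(s,t)=S(s,t)/\sigma_t$ in every group.

The empty word gives $S(t,t)\ge1$. So the precision is at least $1/\sigma_t$, and the recall $\theta_\ell S(t,t)$ is at least $\theta_\ell$. Equations (6) and (7) give the stated bounds whenever those bounds are positive. ∎

A useful audit must also keep real gaps visible. When $P<1$ and all $p_\ell<1/2$, put

$$h_\ell=\frac{p_\ell}{1-2p_\ell},\qquad c_*=\frac{1-P}{1+\sum_\ell h_\ell}.$$

For two groups this simplifies to $c_*=(1-2p_1)(1-2p_2)$.

**Theorem 5.3.** *Suppose that $P<1$ and all $p_\ell<1/2$. For every model satisfying (1), the relabeling (5) gives*

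$$c_*\|G\|_\infty\le\|\tilde G\|_\infty\le\|G\|_\infty.$$

The theorem extends to outputs of any kind, such as scores or text, by applying it to the indicator of each event. Under (1), we thus have $y\perp\ell\mid v$ if and only if $y\perp\ell$ within every label of $\tilde v$. For i.i.d. data, permuting groups within labels is then an exact test of fairness given the *true* covariate, with any test statistic.

*Proof.* Let $\|\cdot\|$ denote the largest absolute column sum. By (3), $\|N_\ell\|\le\omega(p_\ell)<1$, so (4) gives $S_\ell=(I+N_\ell)^{-1}S$. Sorting words by their first letter gives $S=I+\sum_\ell N_\ell S_\ell$. Hence

$$S^{-1}=I-\sum_\ell N_\ell(I+N_\ell)^{-1}. \tag{8}$$

The $\ell$th summand has norm at most $\omega(p_\ell)/(1-\omega(p_\ell))=h_\ell$. Since $C^{-1}=\operatorname{diag}(\sigma)S^{-1}$, equation (6) yields $\|C^{-1}\|\le1/c_*$.

By Lemma 4.1, $G=(C^{-1})^\top\tilde G$, which proves the lower bound. The upper bound holds because the columns of $C$ are probability vectors. ∎

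Equation (8) also shows that the rule can be computed with $m+1$ matrix inversions.

### 5.2 All three guarantees are optimal

**Theorem 5.4.**

(a) *For any $p_1,\dots,p_m$, there is an instance with no matched relabeling if $P>1$. If $P\le1$, there is one in which every matched relabeling has precision at most $1-P$ on some topic.*

(b) *Fix a group $\ell$, numbers $r_j\le1/2$, and numbers $\Lambda_{j\ell}\ge1$ with $\Lambda_{\ell\ell}=1$. For every $\delta>0$, there is an instance with these parameters in which every matched relabeling has recall at most $\max(0,1-R_\ell)+\delta$ on some topic in group $\ell$.*

(c) *If $P<1$ and all $p_\ell<1/2$, there are an instance and a model satisfying (1), with $\|G\|_\infty=1$, such that every matched relabeling has $\|\tilde G\|_\infty\le c_*$.*

Part (c) allows any number of labels, and holds even if the relabeling is chosen with knowledge of the model.

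*Proof.* Part (a) is the instance (2).

**(b)** Let the topics be the reduced words of length at most $n$, where $n\ge1$. Let $\pi_j$ be proportional to $1/\Lambda_{j\ell}$ on words ending in $j$, and to $1$ elsewhere. Then $\pi_\ell$ is uniform and the odds ratios are as prescribed.

In group $j$, pair each topic $sj$ ending in $j$ with its prefix $s$. The proxy reports a topic's partner with probability $r_j$ and is otherwise correct. It is always correct on unpaired topics.

Fix a label $t$ of a matched relabeling. Let $\alpha$ and $\beta$ be the probabilities of assigning it in group $j$ when $\hat v=s$ and $\hat v=sj$. Since $r_j\le1/2$,

$$(1-r_j)\alpha+r_j\beta\;\ge\;\omega(r_j)\big(r_j\alpha+(1-r_j)\beta\big).$$

This says $\Pr[\tilde v=t\mid v=s,j]\ge\omega(r_j)\Pr[\tilde v=t\mid v=sj,j]$. As $\pi_j(s)=\Lambda_{j\ell}\pi_j(sj)$, Bayes' rule gives

$$C(s,t)\ge\Lambda_{j\ell}\,\omega(r_j)\,C(sj,t).$$

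The matrix $C$ is common to all groups, so these inequalities can be chained along the prefixes of the word $t$. Let $W(t)$ be the product of $\Lambda_{j\ell}\,\omega(r_j)$ over the letters $j$ of $t$. Because $\pi_\ell$ is uniform, we obtain

$$\Pr[\tilde v=t\mid v=\varnothing,\ell]\ge W(t)\Pr[\tilde v=t\mid v=t,\ell].$$

The left side sums to at most $1$ over $t$. So the smallest recall is at most $1/\sum_tW(t)$. By Lemma 5.1, this tends to $\max(0,1-R_\ell)$ as $n\to\infty$.

**(c)** Take $3m+1$ topics: one topic $t$, and $a_\ell,b_\ell,z_\ell$ for each group. Define a map $f_\ell$ by

$$t\mapsto a_\ell,\qquad a_\ell\mapsto b_\ell,\qquad b_\ell\mapsto a_\ell,\qquad\text{every other topic}\mapsto z_\ell.$$

Set $B_\ell e_u=(1-p_\ell)e_u+p_\ell e_{f_\ell(u)}$, with any positive $\hat\pi_\ell$. Each $B_\ell$ is invertible because $p_\ell<1/2$. Consider the linear functional

$$\phi(q)=\frac1{1-P}\sum_\ell(1-p_\ell)\,(B_\ell^{-1}q)(a_\ell).$$

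We claim that $0\le\phi(q)\le1$ for every mixture $q$ common to all groups. By Lemma 4.1, each $w_\ell=B_\ell^{-1}q$ is a probability vector, so $\phi(q)\ge0$. For the upper bound, put $x_\ell=q(a_\ell)+q(b_\ell)$. Then

$$x_\ell=w_\ell(a_\ell)+w_\ell(b_\ell)+p_\ell w_\ell(t)\ge w_\ell(a_\ell).$$

The map $f_\ell$ sends $\{t,a_\ell,b_\ell\}$ into itself and sends its complement to $z_\ell$. Hence $q$ and $w_\ell$ give the complement the same mass, and

$$q(z_\ell)\ge p_\ell\big(1-q(t)-x_\ell\big).$$

Substituting into $1=q(t)+\sum_\ell x_\ell+\sum_\ell q(z_\ell)$ gives

$$\sum_\ell(1-p_\ell)x_\ell\le(1-P)(1-q(t))\le1-P,$$

which proves the claim.

Now let $g(s)=1-2\phi(e_s)$. By the claim, $|\langle g,q\rangle|\le1$ for every common mixture $q$. On the other hand, direct multiplication verifies that

$$B_\ell^{-1}e_t=\frac{e_t}{1-p_\ell}-h_\ell\,e_{a_\ell}+\omega(p_\ell)h_\ell\,e_{b_\ell}.$$

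Using $2(1-p_\ell)h_\ell=h_\ell+p_\ell$, we find

$$g(t)=1+\frac{\sum_\ell(h_\ell+p_\ell)}{1-P}=\frac1{c_*}.$$

Take $G=g/\|g\|_\infty$. It is realized by drawing $y$ from $(v,\ell)$ alone, with $\mu_i=(1+G)/2$ and $\mu_j=(1-G)/2$. Every matched label then has $|\tilde G|\le1/\|g\|_\infty\le c_*$. ∎

### 5.3 Partial cancellation

An auditor may prefer to give up less precision, or may have too many groups for exact matching. With a common precision bound, the whole trade-off is linear.

**Theorem 5.5.** *Let all $p_\ell=p>0$, and let $p\le\tilde p\le\min(1,mp)$. Every instance has a relabeling with precision at least $1-\tilde p$ whose labels all have spurious gap at most*

$$\frac{mp-\tilde p}{m-1}.$$

*On the instance (2), no relabeling with this precision does better.*

In particular, when $mp>1$ a spurious gap of $(mp-1)/(m-1)$ can be unavoidable at any precision.

*Proof.* Write $B_\ell=(1-p)I+pQ_\ell$ with $Q_\ell$ column-stochastic. Put $\alpha=(\tilde p-p)/(m-1)\in[0,p]$. For each topic $t$, Brouwer's theorem gives probability vectors satisfying

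$$(1-p)w_\ell=(1-\tilde p)e_t+\alpha\sum_{j\ne\ell}Q_jw_j\qquad(\ell\in[m]).$$

By Lemma 4.1 we may give label $t$ the mixtures

$$q_\ell=B_\ell w_\ell=(1-\tilde p)e_t+\alpha\sum_jQ_jw_j+(p-\alpha)Q_\ell w_\ell.$$

These have $q_\ell(t)\ge1-\tilde p$. Only the last term depends on $\ell$, so their total variation distances are at most $p-\alpha=(mp-\tilde p)/(m-1)$.

In (2), the constraints $q_1(t)\ge1-\tilde p$ and $q_1(z_1)\ge p$ force $q_1(z_j)\le\alpha$ for some $j\ne1$. Since $q_j(z_j)\ge p$, the spurious gap is at least $p-\alpha$. ∎

## 6 Alternate guarantees based on the pattern of errors

High accuracy is not the only route to cancellation. In this section $\hat v$ takes values in any measurable space. Its law $K_s$ given $v=s$ is the same in all groups. For a set $A$ of topics, write $K(A)=\sum_{s\in A}K_s$.

**Definition 6.1 (Universal noise).** The family $K$ is *$m$-universal* if, for all positive topic distributions $\pi_1,\dots,\pi_m$, there is a matched relabeling whose matrix $C$ has rank $k$.

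Under (1), the rank condition says that $\tilde G=0$ only when $G=0$.

**Definition 6.2 (Blocking coloring).** A *blocking $m$-coloring* is a partition of a nonempty set $U\subseteq[k]$ into classes $U_1,\dots,U_m$, possibly empty, such that for some $0<M<\infty$,

$$K(U_\ell)\le M\,K(U\setminus U_\ell)\quad\text{as measures, for every }\ell.$$

Informally, among the topics in $U$, no proxy output gives overwhelming evidence for a single color.

**Theorem 6.3.** *The family $K$ is $m$-universal if and only if it has no blocking $m$-coloring.*

For a finite-valued proxy, the condition depends only on the sets $E_u=\{s:K_s(u)>0\}$. A coloring blocks exactly when no $E_u\cap U$ is nonempty and monochromatic. For $m=2$, the absence of such a coloring is the criterion for an $L$-matrix in the theory of sign-solvable linear systems [7]. The proof uses the standard separation argument for several convex cones.

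*Proof.* Define the convex cones

$$\mathcal C_\ell=\Big\{\Big(\pi_\ell(s)\int f\,dK_s\Big)_{s\in[k]}: f\ge0\text{ bounded and measurable}\Big\}.$$

After scaling, $f$ is the probability of assigning a label. So the probability vectors in $\mathcal C_\ell$ are the possible mixtures in group $\ell$, and finitely many can be realized at once. A matched relabeling of rank $k$ therefore exists exactly when $\bigcap_\ell\mathcal C_\ell$ spans $\mathbb R^k$. Note also that a vector $a_\ell$ is nonnegative on $\mathcal C_\ell$ exactly when

$$\sum_sa_\ell(s)\pi_\ell(s)K_s\ge0. \tag{9}$$

Suppose that a blocking coloring exists. Let $\pi_\ell$ be proportional to $1/((m-1)M)$ on $U_\ell$ and to $1$ elsewhere. Let $a_\ell=\mathbf 1_U-m\mathbf 1_{U_\ell}$. These vectors are nonzero, satisfy (9), and sum to zero. Each of them must then vanish on $\bigcap_\ell\mathcal C_\ell$, so the intersection does not span.

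Conversely, suppose that the intersection fails to span for some populations. If the $K_s$ satisfy a nontrivial linear relation, the signs of its coefficients give a blocking coloring of its support with two colors.

Otherwise each $\mathcal C_\ell$ spans $\mathbb R^k$, and so has nonempty interior. These interiors have no common point. Their product is thus an open convex subset of $(\mathbb R^k)^m$ that misses the diagonal subspace. Separation gives a nonzero functional $(a_1,\dots,a_m)$ that vanishes on the diagonal and is nonnegative on $\prod_\ell\mathcal C_\ell$. Hence $\sum_\ell a_\ell=0$. Since each cone contains $0$, each $a_\ell$ satisfies (9).

Let $U$ be the union of the supports of the $a_\ell$. Every $s\in U$ has $a_\ell(s)<0$ for some $\ell$, and we place it in one such class $U_\ell$. By (9),

$$\sum_{s\in U_\ell}|a_\ell(s)|\,\pi_\ell(s)K_s\le\sum_{s:\,a_\ell(s)>0}a_\ell(s)\,\pi_\ell(s)K_s.$$

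The topics on the right lie in $U\setminus U_\ell$, so the coloring blocks. ∎

**Corollary 6.4.** *Let $k\ge2$.*

(a) *If the sets $E_u$ are the edges of a connected graph on $[k]$, then $K$ is $m$-universal exactly when the chromatic number of the graph exceeds $m$.*

(b) *If $\hat v=v+\xi$ with independent Gaussian noise $\xi$ of any positive variance, then $K$ is $m$-universal for every $m$.*

(c) *With Laplace noise of any positive scale, $K$ is not $m$-universal for any $m\ge2$.*

For example, consider a proxy that returns an unordered pair consisting of the true topic and a uniformly random wrong one. By (a), it can be repaired for any $k-1$ populations, but not for every $k$ populations. These statements concern existence only, and the fraction of items kept can be very small.

*Proof.* (a) If $U\ne[k]$, some edge meets $U$ in a single vertex, so no coloring of $U$ blocks. The blocking colorings of $[k]$ are the proper colorings.

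(b) Let $s=\max U$, with $s\in U_\ell$. The ratio of the density of $K_s$ to that of every smaller topic tends to infinity in the right tail. Hence no finite $M$ works for $U_\ell$.

(c) The density ratio of $K_1$ and $K_2$ is bounded above and below. Take $U_1=\{1\}$ and $U_2=\{2\}$. ∎

## 7 Synthesis: A bound without independence

We return to $\hat v\in[k]$ and relax both (1) and exact knowledge of the instance. Let $\varepsilon$ bound

$$\big|\Pr[y=1\mid v=s,\hat v=u,\ell]-\Pr[y=1\mid v=s,\hat v=s,\ell]\big|$$

whenever $J_\ell(s,u)>0$. Assumption (1) is the case $\varepsilon=0$. Let $\varepsilon_G=\max_{s,t}|G(s)-G(t)|$.

Suppose that the auditor knows $\hat\pi_\ell$ and has column-stochastic estimates $B'_\ell$. Their diagonal entries are at least $1-p'_\ell$, with $P'=\sum_\ell p'_\ell<1$. Put

$$\eta=\max_{\ell,u}\big|\langle\mu_\ell,(B_\ell-B'_\ell)e_u\rangle\big|.$$

**Theorem 7.1.** *The relabeling (5), computed from $J'_\ell=B'_\ell\operatorname{diag}(\hat\pi_\ell)$, satisfies for every topic $t$*

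$$|\tilde G(t)-G(t)|\le P'\varepsilon_G+(p_i+r_i+p_j+r_j)\,\varepsilon+2\eta.$$

For two groups with known matrices, and precision and recall at least $1-\gamma$, the bound is $2\gamma\varepsilon_G+4\gamma\varepsilon$. Every term multiplies a classifier error by a structural parameter, whereas the refined bound of [10] retains a term in the classifier parameters alone. Our structural parameters differ from theirs. The original proxy admits no bound of this form, since Section 4.1 has $\varepsilon=\varepsilon_G=0$ and error $0.1$.

Suppose that each column of $B'_\ell$ is estimated from $n$ independent gold labels. For a model fixed in advance, Hoeffding's inequality and a union bound give $\eta\le\sqrt{\log(2km/\delta)/(2n)}$ with probability at least $1-\delta$.

*Proof.* Let $w_\ell$ be the law of $\hat v$ given $\tilde v=t$ and $\ell$. It depends only on $\hat\pi_\ell$ and the relabeling rule, so it is the same under $J$ and $J'$. Theorem 5.2, applied to $J'$, shows that $q=B'_\ell w_\ell$ does not depend on $\ell$ and that $q(t)\ge1-P'$.

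Write $\alpha_\ell(s)=\Pr[y=1\mid v=s,\hat v=s,\ell]$. The precision and recall bounds give, respectively,

$$\big|\Pr[y=1\mid\hat v=u,\ell]-\langle\alpha_\ell,B_\ell e_u\rangle\big|\le p_\ell\varepsilon,\qquad\|\alpha_\ell-\mu_\ell\|_\infty\le r_\ell\varepsilon.$$

Replace $B_\ell$ by $B'_\ell$ and average over $u\sim w_\ell$ to obtain

$$\big|\Pr[y=1\mid\tilde v=t,\ell]-\langle\mu_\ell,q\rangle\big|\le(p_\ell+r_\ell)\varepsilon+\eta.$$

Apply this to groups $i$ and $j$, and use $|\langle G,q\rangle-G(t)|\le P'\varepsilon_G$. ∎

## 8 Numerical illustration

The table evaluates the formulas of Section 5 for a common precision bound $1-p$. Each entry is a worst-case value, rounded to two decimals.

| Groups | Original precision | Spurious gap before | Spurious gap after | New precision | Sensitivity $c_*$ |
|---|---|---|---|---|---|
| 2 | 0.95 | 0.05 | 0 | 0.90 | 0.81 |
| 2 | 0.90 | 0.10 | 0 | 0.80 | 0.64 |
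| 5 | 0.95 | 0.05 | 0 | 0.75 | 0.59 |
| 5 | 0.90 | 0.10 | 0 | 0.50 | 0.31 |

At precision $0.9$, the bound of [10] under (1) allows an error of $0.2$. After relabeling for two groups, a fair model shows a population gap of exactly zero. An unfair model shows, on some label, at least 64% of its largest gap. At the same precision, eleven groups may have no common stratum at all, although each pair of groups can still be matched separately.

## 9 Conclusion

Cancellation of proxy errors across groups can be arranged by the auditor. The threshold is $\sum_\ell p_\ell=1$, and below it one relabeling is worst-case optimal in precision, recall and sensitivity. Without assumptions on accuracy, cancellation for all populations is governed by a coloring condition. The construction needs the group confusion matrices, or estimates of them. We leave open how much data must be set aside in the low-accuracy setting of Section 6.

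## Appendix A: Proofs from Section 4

*Proof of Lemma 4.1.* By definition, $\tilde v$ is independent of $(y,v)$ given $(\hat v,\ell)$.

(a) The mixture of label $t$ is therefore $B_\ell w$, where $w$ is the law of $\hat v$ given $\tilde v=t$ and $\ell$. Conversely, given probability vectors $w_{\ell,t}$, assign label $t$ with probability $c\,w_{\ell,t}(u)/\hat\pi_\ell(u)$ when $\hat v=u$. For small $c>0$ this is a relabeling, and its mixtures are $B_\ell w_{\ell,t}$.

(b) Under (1), $\Pr[y=1\mid v,\hat v,\tilde v,\ell]=\mu_\ell(v)$. Hence

$$\tilde G(t)=\langle\mu_i,q_i\rangle-\langle\mu_j,q_j\rangle.$$

Maximizing the absolute value over $\mu_i=\mu_j\in[0,1]^k$ gives $\mathrm{TV}(q_i,q_j)$. If instead $q_i=q_j=Ce_t$, the expression equals $(C^\top G)(t)$. ∎
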